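\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[parfill]{parskip}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\one}{\mathbf{1}}

\title{An Exact Reduction from Conditional Independence Testing to Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
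Sen et al.\ reduce conditional independence (CI) testing to classification by generating samples that approximately follow $f^{CI}(x,y,z)=f(x|z)f(y|z)f(z)$. We show that the reduction can be made \emph{exact}, although $Z$ is continuous and $f$ is unknown and non-parametric. Suppose that $f(z)$ and $f(y|z)$ are bounded above and below, and that $f(y|z)$ is $s$-H\"older in its $d$ conditioning variables and $t$-H\"older in its $p$ response variables. Our algorithm reads a finite random number $N$ of samples from $f$ and returns $m$ samples that are exactly i.i.d.\ from $f^{CI}$. Every classifier then gives a CI test with an exact null distribution. We also determine what exactness costs. Up to logarithms, the smallest achievable $\PP(N>n)$ is $\min\{1,mn^{-\kappa}\}$ for an explicit $\kappa$, once $n/m$ exceeds a constant. The cost is linear in $m$ when $\frac ds+\frac{(d-2)_+}{d+2}\frac pt$ is below one, and superlinear when it is above one. The best tail exponent of $N$ is the exponent of conditional density estimation. Without regularity in $y$, exact simulation is impossible. The lower bounds hold for all algorithms and at every regular distribution. One ingredient is a Bernoulli factory theorem for arbitrary statistical models: for $\alpha<1/2$, a probability bounded away from $0$ and $1$ can be simulated exactly with tail $n^{-\alpha}$ if and only if it can be estimated at rate $n^{-\alpha}$.
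\end{abstract}

\section{Introduction}

Conditional independence (CI) tests decide which edges enter a causal graph and which variables stay in a predictive model. Given i.i.d.\ samples of $(X,Y,Z)$ with law $f$, the task is to test $\cH_0: f=f^{CI}$, where $f^{CI}(x,y,z)=f(x|z)f(y|z)f(z)$.

Sen, Suresh, Shanmugam, Dimakis and Shakkottai~\cite{sen} proposed to manufacture samples from $f^{CI}$ and let a classifier try to tell them from real ones. For ordinary independence such a reduction is exact, because the $X$ of one sample can be paired with the $Y$ of another~\cite{lopez}. For discrete $Z$ it is exact too, because one can wait for a tie. A continuous $Z$ has no ties. The bootstrap of~\cite{sen} therefore borrows $Y$ from a nearest neighbor, which leaves the samples biased and dependent. The rejection threshold must absorb an unknown bias, and the analysis can only compare the actual classification problem with an ideal one that has i.i.d.\ samples from $f^{CI}$.

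In this paper we construct that ideal problem itself, and we find out how much data this takes. The construction has three steps.

$(i)$ We keep the pairs $(X_i,Z_i)$ and copy a response for each from a nearby reference point. A vanishing fraction of the copies are \emph{audited} against unused data and possibly replaced. This cancels higher-order bias without making the outputs dependent.

$(ii)$ With a small probability we discard the result. The law of what is kept then lies \emph{below} the target law on every event.

$(iii)$ If the result was discarded, we sample from the missing part of the target law. This part is unknown, but it can be estimated. We show how to turn any uniformly consistent estimator into an exact sampler.

Only step $(iii)$ needs an unbounded number of samples. A user with a fixed data-set can skip it and decline to reject. The resulting test is valid at every level, with no additive error.

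\subsection{Main Contributions}

$(i)$ {\bf (Exact reduction)} We simulate i.i.d.\ samples from $f^{CI}$ with zero error over H\"older classes, with no assumption on the law of $X$ given $(Y,Z)$ (Theorem~\ref{thm:upper}). Under $\cH_0$ the number of test errors of any classifier is exactly $\mathrm{Binomial}(m,1/2)$. The conditional randomization test also becomes exact for every statistic, without knowledge of $f(y|z)$ (Corollary~\ref{cor:test}).

$(ii)$ {\bf (The cost of exactness)} We prove matching lower bounds for all algorithms (Theorem~\ref{thm:lower}). They locate the smoothness threshold above which an i.i.d.\ stream from $f$ can be converted into an i.i.d.\ stream from $f^{CI}$ at a constant rate (Corollary~\ref{cor:stream}). The expected cost of even one exact sample is nevertheless infinite. Smoothness in $z$ alone, which is the kind of assumption made in~\cite{sen}, permits no exact simulation at all.

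$(iii)$ {\bf (Exact simulation is equivalent to estimation)} In an arbitrary statistical model, and for every exponent below $1/2$, tails of exact simulation and rates of estimation determine each other (Theorem~\ref{thm:coin}). Both reductions are black-box. Hence any learner with a uniform pointwise guarantee yields an exact sampler for $f^{CI}$, whatever the dimension of $Z$ (Corollary~\ref{cor:model}).

\subsection{Related Work}

Some restriction on $f$ is needed for CI testing~\cite{shah}. The conditional randomization and permutation tests~\cite{candes,berrett} are exact when $f(y|z)$ is known. If it is estimated, their level bounds acquire a total variation term~\cite{berrett}. In parametric models one can condition on a sufficient or approximately sufficient statistic~\cite{huang,barber}, and a monotonicity assumption gives valid tests for suitably monotone statistics~\cite{hore}. Under smoothness, the closest work resamples or permutes among neighbors~\cite{doran,sen,runge,li,kim,chen}. Its guarantees are approximate; the recent finite-sample bounds of Chen, Hore and Barber~\cite{chen} add an error term to the nominal level. Sample amplification~\cite{axelrod} also transforms samples without learning their law, again up to a total variation error. We know of no earlier exact simulator of $f^{CI}$ for continuous $Z$ under non-parametric smoothness, and of no lower bounds on its cost.

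Keane and O'Brien~\cite{keane} characterized the functions of an unknown coin bias that can be simulated exactly. Nacu and Peres~\cite{nacu} and Holtz, Nazarov and Peres~\cite{holtz} related the tail of the sample size to the smoothness of the function. Paes Leme and Schneider~\cite{leme} treat finitely many coins. Theorem~\ref{thm:coin} is a counterpart for arbitrary models, with estimability in place of smoothness.

Several ideas in the proofs come from earlier work. Repeatedly approximating a residual is the method of~\cite{keane}. Randomizing the level of a series is common in unbiased estimation~\cite{rhee}, and the difficulty of keeping such estimators in a prescribed range is studied in~\cite{jacob}. The converse in Theorem~\ref{thm:coin} is a multilevel Monte Carlo argument~\cite{giles}. Completing a good approximation by a rarely used residual is the composition method~\cite{devroye}; see also~\cite{gobel}. The quadratic perturbation in our lower bound adapts Korovkin's argument that positive operators saturate at second order~\cite{korovkin}. The infinite mean is akin to the non-existence of good unbiased estimators in singular problems~\cite{liubrown}.

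\section{Problem Setting and Algorithms}\label{sec:alg}

{\bf Problem Setting: } Let $Y\in[0,1]^p$, and let $Z$ lie in the torus $\TT^d=\mathbb R^d/\mathbb Z^d$, which avoids boundary effects. The variable $X$ takes values in any standard Borel space with at least two points. Let $\cF$ be a class of laws of $(X,Y,Z)$.

An \emph{exact simulator} reads i.i.d.\ samples from $f$ one at a time and may use independent randomness. For every $f\in\cF$ it must stop at an almost surely finite time $N$ and return $m$ triples with law $(f^{CI})^{\otimes m}$. A \emph{dominated simulator} with budget $n$ reads $n$ samples and either fails or returns $m$ triples, subject to
\[
\PP_f(\text{no failure, output}\in E)\le (f^{CI})^{\otimes m}(E)\qquad\text{for all events $E$ and all }f\in\cF .
\]
An exact simulator that is interrupted after $n$ samples is dominated.

{\bf Audited Bootstrap: } A \emph{call} at $z$ takes a few unused reference points around $z$ and returns the response of one of them. The answer follows a slightly blurred version of $f(\cdot|z)$. Removing the blur by averaging would require negative weights. Algorithm~\ref{alg:audit} instead uses a statistic $\xi(y,z)$ whose mean is approximately the relative correction needed at $(y,z)$. The statistic is far too noisy to estimate this correction, but it is bounded, so it can be added to an acceptance probability. Calls and $\xi$ are defined in Appendix~\ref{app:boot}.

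\begin{algorithm}[h]
\caption{AuditGen -- Given queries $z_1,\dots,z_m$ and $n$ reference pairs $(Y_j,Z_j)$, returns $m$ responses or fails.}
\label{alg:audit}
\begin{algorithmic}[1]
\State For each $i$, make two calls at $z_i$ to get $Y_i^{(1)},Y_i^{(2)}$. Set $Y_i'=Y_i^{(1)}$.
\State If the smoothness $s$ exceeds $2$, mark each $i$ independently with probability $\pi=(\log n)^{-7}$.
\State For each marked $i$, compute $\xi=\xi(Y_i^{(1)},z_i)$, and set $Y_i'=Y_i^{(2)}$ with probability $\frac12-\xi/\pi$.
\State Fail if some call ran out of reference points. Otherwise return $Y_1',\dots,Y_m'$.
\end{algorithmic}
\end{algorithm}

{\bf Exact Coins from Estimators: } Let $\hat T_n$ estimate a probability $T$ from $n$ observations. Fix a small $\varrho>0$ and sample sizes $n_0,n_1,\dots$, each dividing the next. Define statistics $\Delta_k$ of $n_k$ observations recursively by
\begin{equation}\label{eq:delta}
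\Delta_k=\mathrm{clip}_{[0,(1-\varrho)\varrho^k]}\Big(\hat T_{n_k}-\sum_{j<k}\bar\Delta_j-\tfrac12\varrho^{k+1}\Big).
\end{equation}
Here $\bar\Delta_j$ is the average of $\Delta_j$ over the $n_k/n_j$ consecutive batches of size $n_j$, and clip is projection onto an interval. Each level measures what the earlier levels left over and supplies nearly all of it.

\begin{algorithm}[h]
\caption{Coin -- Given estimators of $T$, returns a bit with mean exactly $T$.}
\label{alg:coin}
\begin{algorithmic}[1]
\State Draw $k\ge0$ with probability $(1-\varrho)\varrho^k$, and read $n_k$ fresh observations.
\State Return $1$ with probability $\Delta_k/((1-\varrho)\varrho^k)$, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

{\bf Exact Simulation: } Fix the queries. For $o\in([0,1]^p)^m$ let $Q_f(o)=\prod_i f(o_i|z_i)$, and let $A_f(o)$ be the sub-probability density of the output of Algorithm~\ref{alg:audit}. We will show that $A_f\le(1+\epsilon_n)^mQ_f$ for a known $\epsilon_n\to0$. Put $\vartheta=(1-\epsilon_n)(1+\epsilon_n)^{-m}$, and let $M$ bound $f(y|z)$.

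\begin{algorithm}[h]
\caption{ExactGen -- Given a stream from $f$, returns $m$ i.i.d.\ samples from $f^{CI}$.}
\label{alg:exact}
\begin{algorithmic}[1]
\State Read $m$ triples and use their $Z$-coordinates as queries.
\State With probability $\vartheta$, run Algorithm~\ref{alg:audit} on the next $n$ samples. If it returns $o$, go to Line 4.
\State Draw $o$ uniformly and flip a coin of mean $(Q_f(o)-\vartheta A_f(o))/(2M^m)$ by Algorithm~\ref{alg:coin}. Repeat until the coin shows $1$.
\State Return $(X_i,o_i,Z_i)$ for $i\le m$.
\end{algorithmic}
\end{algorithm}

{\bf CI Testing Algorithm: } Train a classifier $\hat g$ by any method on separate data. Take $m$ outputs of Algorithm~\ref{alg:exact} and $m$ fresh samples from $f$. For each $i\le m$ draw a fair label. Show $\hat g$ the $i$th real sample if the label is $1$, and the $i$th simulated sample otherwise. Reject $\cH_0$ if $\hat g$ makes too few errors for a $\mathrm{Binomial}(m,1/2)$ variable.

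\section{Theoretical Results}

We first state the model, then the upper and lower bounds, and finally the general equivalence. All proofs are in the appendices.

For $s>0$, let $\|\cdot\|_{C^s}$ be the largest among the sup norms of the partial derivatives of order at most $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-H\"older seminorms of those of top order.

\begin{assumption}\label{as:1}
The densities $f(z)$ and $f(y|z)$ take values in $[1/M,M]$, where $M>1$.
\end{assumption}
\begin{assumption}\label{as:2}
For all $y$ and $z$, $\|f(y|\cdot)\|_{C^s}\le M$ and $\|f(\cdot|z)\|_{C^t}\le M$. If $t=0$, the second condition is dropped.
\end{assumption}

Let $\cF=\cF(s,t,M)$ be the class of laws that satisfy both assumptions. Unless stated otherwise $t>0$. Define
\begin{equation}\label{eq:exponents}
q=\frac{ps}{t},\qquad
\eta=\begin{cases}1,&s\le2,\\[2pt] \dfrac{d+2}{d+2+q},&s>2,\end{cases}\qquad
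\kappa=\frac{2+(s-2)\eta}{d},\qquad
\beta=\frac{1}{2+d/s+p/t}.
\end{equation}
The quantity $n^{-\beta}$ is the classical rate of conditional density estimation~\cite{efromovich}.

\begin{theorem}\label{thm:upper}
There are $c,C>0$, depending only on $(d,p,s,t,M)$, such that the following holds for $n$ large enough and $1\le m\le cn$. Algorithm~\ref{alg:exact} is an exact simulator for $\cF$. Given the first $m$ triples, the responses it returns are independent with densities $f(\cdot|Z_i)$. For every $f\in\cF$:

$(i)$ $\PP_f(N>m+n)\le m\,n^{-\kappa}\log^Cn$;

$(ii)$ $\PP_f(N>k)\le C_{m,n}\,k^{-\beta}$ for all $k\ge1$, where $C_{m,n}$ does not depend on $f$ or $k$.
\end{theorem}

Neither exponent can be improved, even at a single distribution.

\begin{definition}
A law $f$ is \textbf{regular} if $f\in\cF(s,t,M')$ for some $M'<M$, and if there is a $\{0,1\}$-valued function $b$ such that $\PP_f(b(X)=1\mid Y,Z)$ is bounded away from $0$ and $1$.
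\end{definition}

A regular law may satisfy either hypothesis.

\begin{theorem}\label{thm:lower}
Let $f$ be regular.

$(i)$ For every $\gamma>0$ there is $c>0$ such that, for $n$ large enough and $1\le m\le n$, every exact simulator for $\cF$ has
\[
\PP_f(N>n)\ \ge\ (1-\gamma)\big(1-e^{-cmn^{-\kappa}}\big).
\]
The same bound holds for the failure probability of every dominated simulator with budget $n$.

$(ii)$ Every exact simulator for $\cF$ has $\EE_fN^{\beta'}=\infty$ for all $\beta'>\beta$.

$(iii)$ If $t=0$, there is no exact simulator for $\cF$, for any $s>0$ and $m\ge1$.
\end{theorem}

The obstacle behind part $(i)$ is that $f^{CI}=f(x,z)f(y,z)/f(z)$ is not monotone in $f$. Adding a little mass near $z$, at other values of $x$ and $y$, lowers $f^{CI}(x,y,z)$. It can hardly lower the probability of any action of an algorithm that is unlikely to see the added mass.

The two theorems determine when the reduction costs only a constant factor. By~\eqref{eq:exponents},
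\[
\kappa>1\quad\Longleftrightarrow\quad \frac ds+\frac{(d-2)_+}{d+2}\cdot\frac pt<1,
\]
and the same equivalence holds with both inequalities reversed.

\begin{corollary}\label{cor:stream}
There is a procedure that, for every $f\in\cF$, converts an i.i.d.\ stream from $f$ into an i.i.d.\ stream from $f^{CI}$. The number $N_m$ of inputs that it reads to produce $m$ outputs is almost surely $O(m)$ if $\kappa>1$, and $O(m^{1/\kappa}\log^Cm)$ otherwise. If $\kappa<1$, then for any such procedure and any regular $f$, the ratio $N_m/m^{1/\kappa}$ is bounded away from zero in probability as $m\to\infty$.
\end{corollary}

{\bf Guarantees for testing: } Let $R(\hat g)$ be the risk of $\hat g$ in the ideal problem, where two equally likely classes have laws $f$ and $f^{CI}$.

\begin{corollary}\label{cor:test}
For every $f\in\cF$, given $\hat g$, the number of errors in the test of Section~\ref{sec:alg} is exactly $\mathrm{Binomial}(m,R(\hat g))$, and $R(\hat g)=1/2$ under $\cH_0$. If Lines 2--4 of Algorithm~\ref{alg:exact} are run $B$ times on the same queries, then under $\cH_0$ the original data and the $B$ copies are exchangeable. If the data run out and the p-value is then set to $1$, both tests remain valid at every level, and their power drops by at most the probability of running out.
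\end{corollary}

{\bf Guarantees for arbitrary models: } Let $\cP$ be any family of laws on a measurable space. A \emph{factory} for $T:\cP\to[0,1]$ reads i.i.d.\ observations from $P$, stops at an almost surely finite time $N$, and returns a bit with mean $T(P)$, for every $P\in\cP$.

\begin{theorem}\label{thm:coin}
Let $T:\cP\to[c_0,1-c_0]$ with $c_0>0$.

$(i)$ There is a factory with $\sup_P\PP(N>n)\to0$ if and only if there are estimators with $\sup_P\EE|\hat T_n-T(P)|\to0$.

$(ii)$ Let $0<\alpha<1/2$. There is a factory with $\sup_P\PP(N>n)=O(n^{-\alpha})$ if and only if there are estimators with $\sup_P\EE|\hat T_n-T(P)|=O(n^{-\alpha})$.
\end{theorem}

Part $(ii)$ fails for $\alpha>1/2$. The probability of a fixed event has a factory with $N=1$, but in general it cannot be estimated faster than $n^{-1/2}$.

\begin{corollary}\label{cor:model}
Let $Y$ and $Z$ take values in arbitrary standard Borel spaces. Consider any model in which the density $f(y|z)$, relative to a fixed probability measure, lies in $[1/M,M]$. If a learner satisfies $\sup_{f,y,z}\EE|\hat f_n(y|z)-f(y|z)|=O(n^{-\alpha})$ with $0<\alpha<1/2$, then one can sample exactly from $f(\cdot|z)$ at any given $z$, and hence from $f^{CI}$, with uniform tail $O(n^{-\alpha})$. For finitely many labels $Y$, such a sampler for $f(\cdot|z)$ conversely yields such a learner.
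\end{corollary}

\section{Conclusion}

CI testing with a continuous conditioning variable reduces to classification with no error, provided that the sample size may be random. The typical cost is governed by $\kappa$ and can be linear. The tail of the cost is governed by the estimation exponent $\beta$. Our algorithm needs to know $(s,t,M)$. Its rarely used completion step has very large constants, and we make no claim that it is computationally practical. The logarithmic factors in Theorem~\ref{thm:upper}$(i)$, and with them the possibility of linear cost at $\kappa=1$, remain open.

\appendix

\section{Exact Coins and Estimation}\label{app:coin}

\begin{proof}[Proof of Theorem~\ref{thm:coin}]
{\bf From estimators to a factory.} In case $(i)$ put $\alpha=1/4$. Let $L$ be a large integer and let $\varrho=L^{-\alpha}\le\min\{c_0,1/4\}$. Choose $n_k$ so that $n_{k+1}/n_k$ is an integer at least $L$ and
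\begin{equation}\label{eq:nk}
\sup_P\EE|\hat T_{n_k}-T|\le\varrho^{k+1}/8 .
\end{equation}
In case $(ii)$ we can take $n_k=n_0L^k$ with $n_0$ large. Fix $P$ and put $T_k=T-\sum_{j<k}\EE\Delta_j$. We prove by induction that
\begin{equation}\label{eq:residual}
\tfrac14\varrho^k\le T_k\le\tfrac34\varrho^k\qquad(k\ge1).
\end{equation}
Write $\mu_k=T_k-\frac12\varrho^{k+1}$ and $S_k=\sum_{j<k}(\bar\Delta_j-\EE\Delta_j)$. The argument of the clip in~\eqref{eq:delta} is $\mu_k-S_k+(\hat T_{n_k}-T)$. Since $T_{k+1}=\frac12\varrho^{k+1}+\mu_k-\EE\Delta_k$, it suffices to show that $|\EE\Delta_k-\mu_k|\le\varrho^{k+1}/4$.

For $k=0$ we have $S_0=0$, and $\mu_0$ lies in the clipping interval. Clipping is $1$-Lipschitz, so~\eqref{eq:nk} gives the claim. For $k\ge1$, \eqref{eq:residual} places $\mu_k$ inside the interval, at distance at least $\varrho^k/8$ from both ends. As $\EE S_k=0$,
\[
|\EE\Delta_k-\mu_k|\le\varrho^{k+1}/8+\EE\big(|S_k|-\varrho^k/8\big)_+ .
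\]
Let $\sigma=(1/2-\alpha)^{-1}$. Each $\bar\Delta_j$ averages at least $L^{k-j}$ independent variables in $[0,\varrho^j]$. By the inequalities of Hoeffding and Minkowski, for large $L$,
\[
\|S_k\|_\sigma\le C_\sigma\sum_{j<k}\varrho^jL^{-(k-j)/2}
=C_\sigma\varrho^k\sum_{j<k}L^{-(k-j)/\sigma}\le2C_\sigma\varrho^kL^{-1/\sigma}.
\]
Hence $\EE(|S_k|-\varrho^k/8)_+\le(8\varrho^{-k})^{\sigma-1}\|S_k\|_\sigma^\sigma\le C'_\sigma\varrho^k/L$. This is at most $\varrho^{k+1}/8$ for large $L$, which proves~\eqref{eq:residual}.

It follows that $\sum_k\EE\Delta_k=T$, so Algorithm~\ref{alg:coin} is a factory. It has $\PP(N>n_k)=\varrho^{k+1}$, which gives both tail statements. We note for later use that the algorithm depends only on the estimators, their error bound and $c_0$. The law of $N$ does not depend on the data.

{\bf From a factory to estimators.} In case $(i)$, average $\lfloor\sqrt n\rfloor$ independent runs, each aborted after $\lfloor\sqrt n\rfloor$ observations.

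In case $(ii)$, let $p_j$ be the probability that the output is $1$ and $2^{j-1}<N\le2^j$; for $j=0$ use $N\le1$. Then $T=\sum_jp_j$, and for a constant $C_1$,
\[
p_j\le C_12^{-j\alpha},\qquad \EE\min(N,2^j)\le C_12^{j(1-\alpha)} .
\]
For each $j$ with $2^j\le n$, start from the beginning of the sample and perform $R_j=\lfloor n2^{-j(1-\alpha)}/(2C_1)\rfloor$ consecutive runs, each aborted after $2^j$ observations. For large $n$ we have $R_j\ge1$. Let $\hat p_j$ be the empirical frequency of the event that defines $p_j$, or $0$ if the runs need more than $n$ observations. The run lengths are independent, are at most $2^j$, and have total mean at most $n/2$. By the Chernoff bound their sum exceeds $n$ with probability at most $\exp(-n2^{-j}/6)$. Thus
\[
\EE|\hat p_j-p_j|\le\sqrt{p_j/R_j}+p_j\exp(-n2^{-j}/6)\le C\,2^{j(1/2-\alpha)}n^{-1/2}.
\]
Since $\alpha<1/2$, these errors sum to $O(n^{-\alpha})$. So do the omitted $p_j$. Take $\hat T_n=\sum_j\hat p_j$.
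\end{proof}

\begin{lemma}\label{lem:reject}
Suppose that each round of a rejection sampler accepts with probability at least $c_0$ and uses $N_1$ observations, where $\PP(N_1>k)\le Ck^{-\alpha}$ and $\alpha<1$. Then the total number $N$ of observations has $\PP(N>k)=O(k^{-\alpha})$.
\end{lemma}
\begin{proof}
By subadditivity of $\min(\cdot,k)$ and Wald's identity, $k\PP(N>k)\le\EE\min(N,k)\le c_0^{-1}\EE\min(N_1,k)=O(k^{1-\alpha})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
Propose $y$ from the reference measure and accept it with a coin of mean $f(y|z)/(2M)$. Theorem~\ref{thm:coin} and Lemma~\ref{lem:reject} give the tail. Applying this at the $Z$-coordinate of one further sample gives a draw from $f^{CI}$. Conversely, the indicator that a sampler returns the label $y$ is a factory for $\PP(Y=y\mid Z=z)$.
\end{proof}

\section{Guarantees on the Audited Bootstrap}\label{app:boot}

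In this appendix $\ell=\log n$, $J=\lceil\max(s,t)\rceil$, and $n$ is large. Constants depend only on $(d,p,s,t,M)$. A quantity is \emph{negligible} if it decays faster than every power of $n$. Functions on $\TT^d$ are identified with periodic functions on $\mathbb R^d$.

\begin{proposition}\label{prop:boot}
There are $c,C>0$ such that the following holds with $\epsilon_n=n^{-\kappa}\ell^C$. Algorithm~\ref{alg:audit} either fails or returns the responses of $m$ distinct reference points. For all queries and all $f\in\cF$, $A_f\le(1+\epsilon_n)^mQ_f$ almost everywhere. If $m\le cn$ and the queries are i.i.d.\ from $f(z)$, the probability of failure is negligible.
\end{proposition}

\subsection{Calls}

\begin{lemma}\label{lem:weights}
There is a power of two $K$ with the following property. If a finite subset of $[-1,1]^d$ comes within distance $2\sqrt d/K$ of every point of the cube, then it supports a probability vector that has the same moments of degree at most $J$ as the uniform law on the cube.
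\end{lemma}
\begin{proof}
Otherwise, a separating hyperplane gives a polynomial of degree at most $J$ that is negative on the set and has mean $0$ and sup norm $1$ on the cube. By compactness, all polynomials of this degree, mean and norm have maximum at least $c_1>0$ and Lipschitz constant at most $C_1$. This is a contradiction when $2\sqrt d\,C_1/K<c_1$.
\end{proof}

Let $r$ be a power of $1/2$ with $nr^d\asymp\ell^3$. Partition $\TT^d$ into \emph{cells} of side $r/K$. A \emph{call} at $z$ takes the next unused reference point from each cell contained in $z+[-r,r]^d$. It gives these points the weights $W_j$ of Lemma~\ref{lem:weights}, after rescaling, choosing the weights of least Euclidean norm. It returns $Y_j$ with probability $W_j$.

For the analysis, extend the reference sample to an infinite i.i.d.\ sequence. The \emph{unlimited} algorithm runs on this sequence and never fails. The actual algorithm agrees with it unless a point of index above $n$ is needed. The points in different cells form independent i.i.d.\ streams, and every call uses new elements of these streams. So in the unlimited algorithm, given all earlier calls, a call at $z$ returns a draw from the fixed density
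\[
\bar g(y|z)=\EE\sum_jW_jf(y|Z_j)\in[1/M,M].
\]
Let $\sS$ average a function of $z$ over $z+[-r,r]^d$, and put $g(y|\cdot)=\sS f(y|\cdot)$. Then $g$ obeys the same bounds as $f(y|z)$. Taylor's theorem and the matching moments give
\begin{equation}\label{eq:gbar}
|\bar g-g|\le Cr^s .
\end{equation}

Put $\sD=0$ if $s\le2$, and $\sD=\sum_{j=1}^J(I-\sS)^j$ if $s>2$. In the second case $(I+\sD)\sS=I-(I-\sS)^{J+1}$. The operator $I-\sS$ kills affine functions and lowers the degree of every other polynomial by at least two. Taylor's theorem therefore gives, in both cases,
\begin{equation}\label{eq:deblur}
|f(y|z)-g(y|z)-\sD g(y|z)|\le Cr^s .
\end{equation}
The operator $\sD$ is convolution with a signed measure of bounded total variation on $[-Jr,Jr]^d$, and it kills affine functions. Hence $|\sD\varphi(z)|$ is at most $C\sup|\varphi|$ and at most $Cr^2\sup\|\nabla^2\varphi\|$, with suprema over $z+[-Jr,Jr]^d$. In particular $|\sD g|\le Cr^2$. Also $\int\sD g\,dy=\sD1=0$.

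\subsection{Layers and readings}

A \emph{block} of scale $h$ is a product $B$ of a dyadic $z$-cube of side $h$ and a dyadic $y$-cube whose side is the largest power of $1/2$ not exceeding $h^{s/t}$. Its volume is $|B|\asymp h^{d+q}$. Let $\Pi_B$ be the $L^2(B)$ projection onto polynomials of degree at most $J$ in each variable, and let $\Gamma_B$ be its kernel. When $\sD$ is applied to such a polynomial, we extend the polynomial beyond $B$ by its formula. For $h\ge r$, rescaling to the unit cube shows that on $B\times B$
\begin{equation}\label{eq:kernel}
|\Gamma_B|\le C/|B|,\qquad|\sD\Gamma_B|\le C(r/h)^2/|B|,
\end{equation}
where $\sD$ acts on the first argument.

\begin{lemma}\label{lem:proj}
If $h\ge r$, then $|\Pi_B\bar g-g|\le Ch^s$ and $|\sD\Pi_B\bar g-\sD g|\le Cr^2h^{s-2}$ on $B$.
\end{lemma}
\begin{proof}
The projection $\Pi_B$ is the product of a projection in $y$ and a projection in $z$, both bounded in sup norm. By Taylor's theorem each changes $g$ by at most $Ch^s$. With~\eqref{eq:gbar}, this gives the first bound.

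Fix $(y,z)\in B$, and let $P$ be the Taylor polynomial of $g(y|\cdot)$ at $z$ of degree $\lceil s\rceil-1$. The polynomial $\Pi_B\bar g(y,\cdot)-P$ is bounded by $Ch^s$ on the $z$-cube of $B$. Its second derivatives are therefore bounded by $Ch^{s-2}$ on $z+[-Jr,Jr]^d$, and its image under $\sD$ is bounded by $Cr^2h^{s-2}$ at $z$. Finally $|\sD(g-P)(z)|\le Cr^s$, which is at most $Cr^2h^{s-2}$ when $s>2$. For $s\le2$ the second bound is trivial.
\end{proof}

A \emph{layer} of intensity $\nu$ is made by calls at a $\mathrm{Poisson}(\nu)$ number of independent uniform locations. The pairs (answer, location) form a Poisson process of intensity $\nu\bar g$. A \emph{reading} at $(y,z)\in B$ uses the points $\zeta$ of one layer that lie in $B$, and consists of
\[
\hat G=\frac1\nu\sum_\zeta\Gamma_B((y,z),\zeta),\qquad
\hat A=\frac1\nu\sum_\zeta\sD\Gamma_B((y,z),\zeta).
\]
Their means are $\Pi_B\bar g(y,z)$ and $\sD\Pi_B\bar g(y,z)$.

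\begin{lemma}\label{lem:estimator}
There are estimators with values in $[0,M]$ and $\sup_{f\in\cF,y,z}\EE|\hat f_n(y|z)-f(y|z)|\le Cn^{-\beta}$.
\end{lemma}
\begin{proof}
Take one layer with $\nu=c'n$, at a scale $h\asymp n^{-1/(2s+d+q)}$. Then $h\ge r$. By~\eqref{eq:deblur} and Lemma~\ref{lem:proj}, $\hat G+\hat A$ has bias $O(h^s)$. By~\eqref{eq:kernel} its variance is $O(1/(\nu|B|))=O(h^{2s})$, and $h^s\asymp n^{-\beta}$. Clip it to $[0,M]$.

Except with negligible probability, each cell holds at least $n(r/K)^d/(2M)$ of the $n$ points and is used by at most $2\nu(2r)^d$ calls. For small $c'$ the sample thus suffices. Return $0$ if it does not.
\end{proof}

\subsection{The audit statistic}

Let $s>2$, $\pi=\ell^{-7}$ and $\nu=\pi n$. We use three dyadic scales $h_0,h_1,h_2$. Write $w_k=(r/h_k)^2$ and $\lambda_k=\nu|B_k|$, where $B_k$ is the block of scale $h_k$ that contains $(y,z)$. Choose the scales so that
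\[
\lambda_0\asymp\ell^2,\qquad\lambda_1\asymp\ell^{10}w_1,\qquad\lambda_2\asymp\ell^{10}w_2^{1/2}.
\]
Up to powers of $\ell$ we have $h_k=r^{\eta_k}$, where
\[
\eta_0=\frac d{d+q}\ <\ \eta_2=\frac{d+1}{d+1+q}\ <\ \eta_1=\frac{d+2}{d+2+q}=\eta\ <\ 1 .
\]
Moreover $\eta_0+\eta_2>\eta_1$ and $3\eta_0>\eta_1$. For large $n$, therefore,
\begin{equation}\label{eq:scales}
r\le h_1\le h_2\le h_0,\qquad h_0h_2\le h_1,\qquad h_0^3\le h_1,\qquad\lambda_1,\lambda_2\le1,
\end{equation}
and $B_1\subset B_2\subset B_0$.

By~\eqref{eq:kernel}, Poisson tail bounds and Bernstein's inequality, the following hold except with negligible probability:
\begin{equation}\label{eq:ranges}
\tfrac1{2M}\le\hat G_0\le2M,\qquad|\hat A_0|\le Cw_0,\qquad
|\hat G_k|\le\frac{C\ell}{\lambda_k},\quad|\hat A_k|\le\frac{C\ell w_k}{\lambda_k}\quad(k=1,2).
\end{equation}
From now on, clip all readings to these ranges. Their second moments are polynomially bounded, so clipping changes their means negligibly. Let $G_k,A_k$ be the means of the clipped readings, and let $G=g(y|z)$ and $A=\sD g(y|z)$. By Lemma~\ref{lem:proj},
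\begin{equation}\label{eq:means}
|G_k-G|\le Ch_k^s,\qquad|A_k-A|\le Cr^2h_k^{s-2}.
\end{equation}

We want a bounded statistic with mean close to $\rho=A/G$. Put $U=1/G_0$. From $\lceil\ell^2\rceil$ independent readings form
\[
\hat U=\frac1{2M}\sum_{j=0}^{\lceil\ell^2\rceil}\ \prod_{i=1}^j\Big(1-\frac{\hat G_0^{(i)}}{2M}\Big).
\]
Each factor lies in $[0,1-1/(4M^2)]$. Hence $0\le\hat U\le2M$, and $\EE\hat U-U$ is negligible. Now set $E_k=A_k-A_0UG_k$ and
\begin{align}
\tilde\rho&=A_0U+E_1U-E_2U(G_2U-1)\label{eq:rho1}\\
&=A_0U+A_1U-A_0G_1U^2+A_2U-A_2G_2U^2-A_0G_2U^2+A_0G_2^2U^3 .\label{eq:rho2}
\end{align}
Define $\xi(y,z)$ by replacing the factors of each monomial in~\eqref{eq:rho2} with independent copies of the corresponding statistics. This takes at most $\ell^3$ readings, all inside $B_0$.

\begin{lemma}\label{lem:xi}
We have $|\xi|\le\pi/2$ and $|\EE\xi-\rho|\le Cr^2h_1^{s-2}$.
\end{lemma}
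\begin{proof}
Use~\eqref{eq:ranges} and $w_0\le w_2\le w_1$. The first monomial is $O(w_0)$, which is polynomially small. The next two are $O(\ell w_1/\lambda_1)=O(\ell^{-9})$. The last four are $O(\ell^2w_2/\lambda_2^2)=O(\ell^{-18})$. This proves the first claim.

By independence, $\EE\xi-\tilde\rho$ is negligible. Put $E=A-A_0UG$ and $x=GU-1$. Then
\[
\rho=A_0U+\frac{EU}{1+x}=A_0U+EU-EUx+O(|E|x^2).
\]
Since $|A_0|\le Cr^2$, \eqref{eq:means} gives $|E_k-E|\le Cr^2h_k^{s-2}$. As $E_0=0$, this includes $|E|\le Cr^2h_0^{s-2}$. Also $|x|\le Ch_0^s$ and $|G_2U-1-x|\le Ch_2^s$. Comparing with~\eqref{eq:rho1},
\[
|\tilde\rho-\rho|\le Cr^2\big(h_1^{s-2}+h_2^{s-2}h_0^s+h_0^{s-2}h_2^s+h_0^{3s-2}\big).
\]
By~\eqref{eq:scales}, each term in the bracket is at most $h_1^{s-2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:boot}}

We complete the description of Line 3. An audit belongs to the block $B_0$ that contains $(Y_i^{(1)},z_i)$. Each of its readings uses the first layer whose restriction to $B_0$ has not been used before. After Line 2 the number of layers needed is known, and they are generated then.

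{\bf The output law.} Restrictions of a Poisson process to disjoint blocks are independent. So in the unlimited algorithm, given Lines 1 and 2, all readings are independent. The law of each $\xi$ depends only on its own $(Y_i^{(1)},z_i)$. Hence the outputs are independent.

Let $s>2$, and write $\bar\rho=\EE\xi$ as a function of $(y,z)$. The first answer is kept with probability $1-\pi/2+\bar\rho$, and otherwise the second is returned. The output at $z$ thus has density
\[
\phi=\bar g\,\Big(1+\bar\rho-\int\bar\rho\,\bar g\,dy\Big).
\]
We have $g\rho=\sD g$ and $\int\sD g\,dy=0$. By \eqref{eq:gbar}, \eqref{eq:deblur} and Lemma~\ref{lem:xi}, $|\phi-f(y|z)|\le Cr^2h_1^{s-2}$. If $s\le2$, then $\phi=\bar g$ and the error is at most $Cr^s$. Both bounds equal $n^{-\kappa}$ up to a power of $\ell$. Since $f(y|z)\ge1/M$, we get $\phi\le(1+\epsilon_n)f(y|z)$. Failure only removes mass, so $A_f\le\prod_i\phi(\cdot|z_i)\le(1+\epsilon_n)^mQ_f$.

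{\bf The failure probability.} The number of audits in a given block $B_0$ is binomial with mean at most $M^2\pi m|B_0|\le C\ell^2$. Except with negligible probability, every block has at most $\ell^3$ audits, so at most $\ell^6$ layers are needed. These have total intensity at most $n/\ell$. A cell is used only by calls located in a set of volume at most $(2r)^d$. By Chernoff bounds, except with negligible probability, every cell is used at most $C(c+1/\ell)nr^d$ times and holds at least $n(r/K)^d/(2M)$ reference points. For small $c$, no cell runs out. \qed

\section{Exactness of the Simulator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the first $m$ triples, and put $R_f=Q_f-\vartheta A_f$. By Proposition~\ref{prop:boot}, $\epsilon_nQ_f\le R_f\le Q_f$ almost everywhere. So for each $f$ and almost every $o$,
\begin{equation}\label{eq:To}
T_o(f):=\frac{R_f(o)}{2M^m}\in[c_0,1/2],\qquad c_0=\tfrac12\epsilon_nM^{-2m}.
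\end{equation}

We show that $T_o$ can be estimated. Let $\chi(\mathbf j\mid\mathbf y,\mathbf z)$ be the probability that Algorithm~\ref{alg:audit}, on reference data $(\mathbf y,\mathbf z)$, returns the responses with the distinct indices $\mathbf j=(j_1,\dots,j_m)$. This is a known function with values in $[0,1]$. We use the version
\[
A_f(o)=\sum_{\mathbf j}\EE\int\chi(\mathbf j\mid\mathbf y,\mathbf Z)\prod_{j=1}^nf(y_j|Z_j)\prod_{j\notin\mathbf j}dy_j ,
\]
in which $y_{j_i}=o_i$ and the expectation is over the $n$ reference covariates $\mathbf Z$.

Given $k\ge2n$ new samples, use half of them to form the estimator of Lemma~\ref{lem:estimator}, and substitute it for $f(y|z)$ in $A_f(o)$ and $Q_f(o)$. Replace the expectation by an average over $\lfloor k/(2n)\rfloor$ independent copies of $\mathbf Z$ from the other half. All factors lie in $[0,M]$, and a product of boundedly many such factors is Lipschitz in each. The mean absolute error for $T_o$ is therefore at most $C_{m,n}(k^{-\beta}+k^{-1/2})$, uniformly in $f$, $o$ and the queries.

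Apply the construction of Appendix~\ref{app:coin} with $\alpha=\beta$. It is jointly measurable in $o$ and the queries, it always stops, and its output has mean $T_o(f)$ whenever~\eqref{eq:To} holds. Line 3 of Algorithm~\ref{alg:exact} uses fresh data, so it returns a draw from $R_f/\int R_f$. It is reached with probability $1-\vartheta\int A_f=\int R_f$. The output density is thus
\[
\vartheta A_f+R_f=Q_f .
\]
Removing the conditioning, the returned triples are i.i.d.\ from $f^{CI}$.

The event $N>m+n$ requires that Line 3 be reached. This has probability at most $1-\vartheta\le(m+1)\epsilon_n$ plus a negligible term, which proves $(i)$. Theorem~\ref{thm:coin} and Lemma~\ref{lem:reject} give $(ii)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stream}]
Run Algorithm~\ref{alg:exact} successively with $m=2^j$ for $j=0,1,\dots$ The data after a stopping time are again i.i.d.\ and independent of the past, so the outputs form an i.i.d.\ stream. Take $n=\lceil C'2^j\rceil$ if $\kappa>1$, and $n=\lceil C'(j+1)^{C'}2^{j/\kappa}\rceil$ otherwise. For large $C'$ the bounds in Theorem~\ref{thm:upper}$(i)$ are summable. By the Borel--Cantelli lemma only finitely many batches exceed their budget, and each of these has finite cost.

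For the converse, apply Theorem~\ref{thm:lower}$(i)$ with $n=\lfloor\epsilon m^{1/\kappa}\rfloor$, which exceeds $m$ for large $m$. Take $\gamma$ small and then $\epsilon$ small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
The labeled test points are i.i.d.\ from the ideal problem. Under $\cH_0$ the label is independent of the point. Under $\cH_0$ it is also true that, given $(X_i,Z_i)_{i\le m}$, the original response vector and the $B$ copies are independent with common density $Q_f$. Setting a p-value to $1$ on an event can only shrink the rejection region, and shrinks it only within that event.
\end{proof}

\section{Lower Bounds}

Fix a regular $f$, with its function $b$. Constants $C$ may depend on $f$ and on the class, but not on the small parameter $\epsilon$ below.

We will replace $f(y|z)$ by
\begin{equation}\label{eq:tilt}
f(y|z)\,\frac{1+u(y,z)}{1+\bar u(z)},\qquad\bar u(z)=\int u(y,z)f(y|z)\,dy .
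\end{equation}
Suppose the norms of $u$ that appear in Assumption~\ref{as:2} are at most $C\epsilon$. By the product and quotient rules, \eqref{eq:tilt} differs from $f(y|z)$ by at most $C\epsilon$ in these norms. Since $M'<M$, it satisfies both assumptions when $\epsilon$ is small.

Given a $y$-cube $R$ of side $\delta$, let $R^*$ be the concentric cube of side $2\delta$. A \emph{bump} at $(R,z_0)$ of width $h$ is a rescaled copy $\Psi$ of a fixed smooth $[0,1]$-valued function. It equals $1$ on $R\times(z_0+[-h/2,h/2]^d)$ and vanishes outside $R^*\times(z_0+[-h,h]^d)$.

\subsection{Proof of Theorem~\ref{thm:lower}$(i)$}

It suffices to treat dominated simulators. For each possible output we construct a law $f'$ that nearly dominates $f$, but under which that output must be less likely.

{\bf Scales.} Let $r$ be the largest power of $1/2$ with $nr^d\le\epsilon$. Put $h=r^\eta\ge r$ and $w=(r/h)^2$. Let $\delta$ be the largest power of $1/2$ not exceeding $\epsilon(r/h)^{(d+2)/p}$. Then
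\begin{equation}\label{eq:lbscales}
nr^d\le\epsilon,\qquad\delta\le\epsilon,\qquad h^d\delta^p\le wr^d .
\end{equation}
Put $a=\epsilon\min(h^s,\delta^t)$ and $\theta=daw$. If $s>2$, then $(1-\eta)(d+2)=\eta q$, so $\delta^t\asymp h^s$. If $s\le2$, then $\delta$ is constant. In both cases, for fixed $\epsilon$,
\[
\theta\asymp r^2h^{s-2}\asymp n^{-\kappa}.
\]

{\bf Boxes.} Partition the space of one output into boxes $\{b(x)=b_0\}\times R\times V$. Here $b_0\in\{0,1\}$, and $R$ and $V$ are dyadic cubes of sides $\delta$ and $r$. Fix a product $\mathbf O=O_1\times\dots\times O_m$ of such boxes, with data $(b_i,R_i,V_i)$. Let $z_i$ be the center of $V_i$. Let $V_i^*$ be the Euclidean ball of radius $\sqrt d\,r$ around $z_i$, and let $H_i=z_i+[-h,h]^d$. Call $i$ \emph{isolated} if
\begin{itemize}
\item $V_i^*$ meets no other $V_j^*$, and $R_i^*\times H_i$ meets no other $R_j^*\times H_j$;
\item $H_i$ meets at most $\sqrt\epsilon\,w\delta^{-p}$ of the other $H_j$.
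\end{itemize}
Let $I=I(\mathbf O)$ be the set of isolated indices.

{\bf The perturbed law.} Let $\Psi_i$ be the bump at $(R_i,z_i)$ of width $h$, and put
\[
u=\sum_{i\in I}u_i,\qquad u_i(y,z)=a\,\Psi_i(y,z)\,\frac{\|z-z_i\|_2^2-dr^2}{h^2}.
\]
The $u_i$ have disjoint supports and satisfy $-\theta\le u_i\le da$. The function $u_i$ is negative only inside $R_i^*\times V_i^*$, and it is at most $-\frac34\theta$ on $R_i\times V_i$. The H\"older norms of $u$ are at most $Ca\max(h^{-s},\delta^{-t})\le C\epsilon$.

Let $\psi(z)=(1-\theta)^{-1}$ on $\bigcup_{i\in I}V_i^*$, and $\psi=1$ elsewhere. When $i\in I$, $z\in V_i^*$ and $y\notin R_i^*$, set
\[
\chi(x,y,z)=\begin{cases}1-\theta,&b(x)=b_i,\\[2pt]
1+\theta\,\dfrac{\PP_f(b(X)=b_i\mid y,z)}{\PP_f(b(X)\ne b_i\mid y,z)},&b(x)\ne b_i.\end{cases}
\]
Set $\chi=1$ elsewhere. Then $\EE_f[\chi\mid Y,Z]=1$. Define
\[
\Lambda=(1+u)\,\psi\,\chi,\qquad f'=\frac{\Lambda f}{\EE_f\Lambda}.
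\]
At each point at most one of $1+u$ and $\chi$ is below $1$. That factor is then at least $1-\theta$, and $\psi=(1-\theta)^{-1}$ there. Hence $\Lambda\ge1$ everywhere. By~\eqref{eq:lbscales},
\[
\EE_f\Lambda\le1+C|I|(ah^d\delta^p+\theta r^d)\le1+C\epsilon\theta|I|/n .
\]
Therefore, as measures,
\begin{equation}\label{eq:monotone}
f^{\otimes n}\le e^{C\epsilon\theta|I|}\,(f')^{\otimes n}.
\end{equation}
The conditional density $f'(y|z)$ is~\eqref{eq:tilt}, and $f'(z)/f(z)\to1$ uniformly. So $f'\in\cF$ for small $\epsilon$ and large $n$.

{\bf The target becomes smaller.} The mass $f^{CI}(O_j)$ is the integral over $V_j$ of $f(z)\PP_f(b(X)=b_j\mid z)\PP_f(Y\in R_j\mid z)$. Passing to $f'$ multiplies the integrand by
\begin{equation}\label{eq:ratio}
\frac{\EE_f[\Lambda\mid b(X)=b_j,\,z]\ \EE_f[\Lambda\mid Y\in R_j,\,z]}{\EE_f[\Lambda\mid z]\ \EE_f\Lambda}.
\end{equation}
Let $k_j$ count the $i\in I\setminus\{j\}$ for which $H_i$ meets $H_j$. By isolation, $a\delta^p\sum_jk_j\le\sqrt\epsilon\,\theta|I|$. By regularity, the density of $Y$ given $(b(X),Z)$ is bounded.

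Suppose $j\notin I$ and $z\in V_j$. Then $\psi=\chi=1$, and $u=0$ for $y\in R_j$. The denominator in~\eqref{eq:ratio} is at least $1$, so the ratio is at most $1+Ca\delta^pk_j$.

Suppose $j\in I$ and $z\in V_j$. For $y\in R_j^*$ we have $\chi=1$ and $u=u_j\le0$. For $y\notin R_j^*$ we have $u\ge0$, and $\Lambda=1+u$ when $b(x)=b_j$. The event $Y\in R_j^*$ has probability at most $C\epsilon$ given $z$, and also given $(b(X),z)$. Hence
\begin{align*}
\EE_f[\Lambda\mid Y\in R_j,\,z]&\le(1-\tfrac34\theta)/(1-\theta),\\
\EE_f[\Lambda\mid b(X)=b_j,\,z]&\le1+C\epsilon\theta+Ca\delta^pk_j,\\
\EE_f[\Lambda\mid z]&\ge1+(1-C\epsilon)\theta .
\end{align*}
The logarithm of~\eqref{eq:ratio} is thus at most $-\frac34\theta+C\epsilon\theta+C\theta^2+Ca\delta^pk_j$.

Multiplying over all $j$, for small $\epsilon$ and large $n$,
\begin{equation}\label{eq:target}
((f')^{CI})^{\otimes m}(\mathbf O)\le e^{-\theta|I|/2}\,(f^{CI})^{\otimes m}(\mathbf O).
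\end{equation}

{\bf Conclusion.} Combine~\eqref{eq:monotone}, domination under $f'$, and~\eqref{eq:target}. For small $\epsilon$,
\[
\PP_f(\text{no failure, output}\in\mathbf O)\le e^{-\theta|I(\mathbf O)|/4}\,(f^{CI})^{\otimes m}(\mathbf O).
\]
Summing over $\mathbf O$, the failure probability is at least $\EE[1-e^{-\theta|I|/4}]$, where $\mathbf O$ is drawn from $(f^{CI})^{\otimes m}$. Under this law the pairs $(Y_i,Z_i)$ are i.i.d.\ with density at most $M^2$. By~\eqref{eq:lbscales}, $m\le n$ and Markov's inequality, a given index is not isolated with probability at most
\[
C\Big(nr^d+nh^d\delta^p+\frac{nh^d\delta^p}{\sqrt\epsilon\,w}\Big)\le C\sqrt\epsilon .
\]
So $|I|\ge m/2$ with probability at least $1-2C\sqrt\epsilon$. Choose $\epsilon$ so that this is at least $1-\gamma$. The failure probability is then at least $(1-\gamma)(1-e^{-\theta m/8})$. \qed

\subsection{An exact simulator cannot copy a pair}

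For parts $(ii)$ and $(iii)$, keep only the first output $(X',Y',Z')$. Take a finite partition of its range, and let $O'$ be the part that contains it. For each part $O$ choose $f_O\in\cF$ with $f_O\ll f$, and let $L_k^O$ be the likelihood ratio of the first $k$ samples. Summing over the values of $N$ and using exactness gives $\EE_f[L_N^O\one\{O'=O\}]=f_O^{CI}(O)$. Consequently,
\begin{equation}\label{eq:change}
f_O^{CI}(O)\le\lambda f^{CI}(O)\ \text{ for all }O\qquad\Longrightarrow\qquad\EE_fL_N^{O'}\le\lambda .
\end{equation}

\begin{lemma}\label{lem:nocopy}
Let $t\ge0$. For an exact simulator, $\PP_f$-almost surely $(Y',Z')\ne(Y_j,Z_j)$ for all $j\le N$.
\end{lemma}
\begin{proof}
Use boxes $O=\{b(x)=b_0\}\times R\times V$, with both cubes of side $\delta$. Obtain $f_O$ by changing only the law of $X$ given $(Y,Z)$: when $Y\notin R$ and $Z\in V$, condition it on $b(X)\ne b_0$. By regularity, $f_O^{CI}(O)\le C\delta^pf^{CI}(O)$. Moreover $L_N^O=1$ unless some $j\le N$ has $Y_j\notin R$ and $Z_j\in V$. By~\eqref{eq:change}, the probability that the box $O'$ has no such $j$ is at most $C\delta^p$.

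The $Z_j$ are almost surely distinct. So if $(Y',Z')$ equals a pair that was read, there is no such $j$ once $\delta$ is small. Fatou's lemma finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}$(ii)$}

Suppose that $\EE_fN^{\beta'}<\infty$. We may assume $\beta<\beta'\le1/2$. Partition according to $(y,z)$ alone, into dyadic boxes $O=R\times V$ of sides $\delta\asymp h^{s/t}$ and $h$. We will let $h\to0$. Put $v=h^d\delta^p$, $a=\epsilon h^s$ and $\ell=\log(1/h)$, so that $a^2v\asymp a^{1/\beta}$.

Let $\Psi_O$ be the bump of width $h$ at $R$ and the center of $V$. Define $f_O$ by~\eqref{eq:tilt} with $u=-a\Psi_O$, leaving the law of $Z$ and the law of $X$ given $(Y,Z)$ unchanged. A law and its CI version have the same $(Y,Z)$-marginal, and $|\bar u|\le Ca\delta^p$. So~\eqref{eq:change} applies with $\lambda=1-a/2$ for small $h$, and
\begin{equation}\label{eq:response}
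a/2\le\EE_f\big(1-L_N^{O'}\big)_+ .
\end{equation}
We show that the right side is $o(a)$.

{\bf Short runs.} Let $K$ count the $j\le N$ with $\Psi_{O'}(Y_j,Z_j)>0$. Then
\[
\big(1-L_N^{O'}\big)_+\le aK\le a\one\{K\ge1\}+a\binom K2 .
\]
The support of $\Psi_{O'}$ shrinks to $(Y',Z')$, so $\PP_f(K\ge1)\to0$ by Lemma~\ref{lem:nocopy}. Two given samples lie in the support of a common bump with probability at most $Cv$. The event $N\le v^{-1/4}$ therefore contributes at most $o(a)+Cav^{1/2}=o(a)$.

{\bf Long runs.} For fixed $O$, the variable $-\log L_k^O$ is a sum of $k$ i.i.d.\ terms. Each is bounded by $Ca$ and has mean and variance at most $Ca^2v$. The number of pairs $(O,k)$ with $k\le1/(a^2v)$ is polynomial in $1/h$. By Bernstein's inequality and a union bound, with probability at least $1-a^2$ all these pairs satisfy
\[
1-L_k^O\le-\log L_k^O\le Ca\big(\sqrt{kv\ell}+\ell\big).
\]
For larger $k$ we use $1-L_k^O\le1$. The event $N>v^{-1/4}$ thus contributes at most
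\[
a^2+Ca\ell\,\PP_f(N>v^{-1/4})+C\sqrt\ell\;\EE_f\min\{1,a\sqrt{Nv}\}
\le a^2+C\big(a\ell v^{\beta'/4}+\sqrt\ell\,(a^2v)^{\beta'}\big)\EE_fN^{\beta'} .
\]
Since $(a^2v)^{\beta'}\asymp a^{\beta'/\beta}$, this is $o(a)$. This contradicts~\eqref{eq:response}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}$(iii)$}

Suppose that an exact simulator exists. Take a regular $f$ under which $(Y,Z)$ is uniform. Let $\omega(z)=d^{-1}\sum_i\sin^2(\pi z_i)$, where $\pi$ now has its usual meaning. This function is smooth on $\TT^d$ and vanishes only at $0$.

Use boxes $O=R\times V$ with both sides $\delta$, and let $z_V$ be the center of $V$. Define $f_O$ by~\eqref{eq:tilt} with
\[
u(y,z)=\epsilon\,\one_R(y)\big(\omega(z-z_V)-1\big).
\]
Since $t=0$, we have $f_O\in\cF$ for a fixed small $\epsilon$ and all $\delta$. As $\delta\to0$, \eqref{eq:change} applies with $\lambda=1-\epsilon+o(1)$. Also, almost surely,
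\[
L_N^{O'}\longrightarrow\prod_{j\le N:\ Y_j=Y'}\big(1-\epsilon+\epsilon\,\omega(Z_j-Z')\big).
\]
The $Y_j$ are almost surely distinct, so the product has at most one factor. If it has one, then $Z_j\ne Z'$ by Lemma~\ref{lem:nocopy}. In either case the limit is strictly larger than $1-\epsilon$. By Fatou's lemma its mean is at most $1-\epsilon$, a contradiction. \qed

\end{document}
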